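\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{techlemma}{Lemma A}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\excess}{\mathcal{E}}
\newcommand{\heta}{\hat\eta}
\newcommand{\hT}{\hat T}
\newcommand{\hK}{\hat K}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\begin{frontmatter}
\title{Short proofs for the classification of sparse binary vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider plug-in rules for multi-label classification which minimize false negatives under a constraint.
Chzhen (2019) stated two excess risk bounds in this setting, one for a constraint on the number of predicted labels and one for a constraint on false positives.
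We give a short argument for both.
It matches each missed label with a label that replaced it, and it never requires the estimator to be accurate on all labels at once.
The bound under control of false positives is obtained exactly as stated.
The top-$K$ bound is obtained without its dependence on $K$ and on the number of labels, provided that the $K$th and $(K+1)$th label probabilities are almost surely distinct.
When they may be tied, we show that the original statement is false and we supply the missing term.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
A multi-label classifier receives an instance and returns a subset of $L$ possible labels.
When few labels are relevant, it is natural to minimize the number of relevant labels that are missed, subject to a constraint that keeps the output small.
\citet{Chzhen19} analyzed plug-in rules for two such constraints.
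Theorem~3.4 of that paper concerns classifiers that output at most $K$ labels.
Theorem~4.9, which has the longer proof, concerns classifiers with at most $\beta$ expected false positives at each instance.

Both proofs follow \citet{AT07}, who obtained fast rates in binary classification by peeling the feature space into dyadic slices according to the margin.
For the first theorem, peeling is applied to each of $K(L-K)$ pairs of labels.
For the second, the proof bounds the largest estimation error over all labels and shows that the true ranking is partly preserved when this error is small.
It then splits the risk according to this event, re-indexes the labels on it, and peels each of the two parts.

The top-$K$ rule has also been studied elsewhere.
Its regret was bounded by the $\ell_\infty$ estimation error in \citep{Wydmuch18} and, for multi-class problems, by the $\ell_1$ error in \citep{Lorieul21}.
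\citet{BusaFekete22} gave upper and lower bounds for precision at $K$ under low noise and sparsity assumptions.
The work closest to ours in method is that of \citet{Cabannes21}, who proved fast rates for structured prediction by integrating a tail bound instead of peeling; see also \citet{Doring18} for integration against the margin distribution in the binary case.
\citet{Cabannes21} assume concentration of a norm of the whole error vector.
Here concentration is assumed only label by label, and passing to the largest error introduces a dependence on $L$.
We know of no later proof of the theorem on false positives.

Our argument rests on two deterministic observations.
First, the loss caused by a wrong ranking is a sum over disjoint pairs of labels, and each term can be charged to the error of a single label.
Second, if the plug-in rule outputs fewer than $l$ labels, then \emph{every} set of $l$ labels violates the estimated constraint, so we may test a set that does not depend on the sample.
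Only averages of errors over such fixed sets then have to be controlled, and Markov's inequality with a one-line integral is enough.
The bound on the largest error, the lemma on preserved rankings, the split into events and the peeling all disappear.

Section~\ref{sec:notation} fixes the notation.
Sections~\ref{sec:sparse} and~\ref{sec:fp} state the results for the two constraints, and Section~\ref{sec:discussion} records some by-products.
The proofs are in the Appendix and use no result from the papers cited above.

\section{Framework and notation}
\label{sec:notation}
We work in the setting of \citet{Chzhen19}.
Write $[L]=\{1,\dots,L\}$, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$.
Let $(X,Y)$ take values in $\R^D\times\{0,1\}^L$, let $\Prob_X$ be the law of $X$, and put $\eta^l(x)=\Prob(Y^l=1\mid X=x)$.
For $B\subset[L]$ write $\eta(B)=\sum_{l\in B}\eta^l$; here and below the argument $x$ is often omitted.
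We identify a classifier $f$ with the set $f(x)\subset[L]$ of labels that it predicts.
Its false negative risk is
\begin{equation}
\label{eq:risk}
\risk(f)=\frac1L\sum_{l=1}^L\Prob\{l\notin f(X),\,Y^l=1\}
=\frac1L\,\E_X\big[\eta([L])-\eta(f(X))\big].
\end{equation}
An oracle $f_\star$ for a class of classifiers is a minimizer of $\risk$ over that class.

Let $\heta$ be an estimator of $\eta$ built from $N\ge1$ independent copies of $(X,Y)$.
The symbols $\Prob_N$ and $\E_N$ refer to this sample, and $\E=\E_X\E_N$.
The excess risk of a rule $\hat f$ is $\excess(\hat f)=\E_N\risk(\hat f)-\risk(f_\star)$.

\begin{assumption}[Exponential bound]
\label{ass:exp}
There are $C_1,C_2,\gamma>0$ such that, for each $l\in[L]$ and $\delta>0$,
\[
\Prob_N\{|\heta^l(x)-\eta^l(x)|\ge\delta\}\le C_1\exp(-C_2N^\gamma\delta^2)
\quad\text{for $\Prob_X$-almost every $x$.}
\]
\end{assumption}
Considering rational $\delta$ shows that one null set serves for all $\delta$.
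We set
\[
\eps=N^{-\gamma/2},\qquad e_l=2|\heta^l-\eta^l|,\qquad e_B=\frac1{|B|}\sum_{l\in B}e_l\quad(B\neq\emptyset).
\]
Let $\sigma$ and $\tau$ be permutations that sort $\eta(x)$ and $\heta(x)$ in non-increasing order.
Ties are broken by any measurable rule, and $\sigma$ depends on $x$ only.
Define the true and estimated top sets, the ranking loss and (for $k<L$) the gap by
\begin{align*}
T_k&=\{\sigma_1,\dots,\sigma_k\}, & \hT_k&=\{\tau_1,\dots,\tau_k\},\\
\rho_k&=\eta(T_k)-\eta(\hT_k), & \Delta_k&=\eta^{\sigma_k}-\eta^{\sigma_{k+1}}.
\end{align*}
Throughout, $\tilde C$ depends only on the constants $C,C_0,\dots,C_3$ and the margin exponents in the assumptions.
It does not depend on $N$, $L$, $K$, $\beta$ or $S$.

\section{Control over sparsity}
\label{sec:sparse}
Fix $K\in[L]$ and consider the classifiers with $|f(x)|\le K$ for all $x$.
By Eq.~\eqref{eq:risk}, $f_\star=T_K$ is an oracle.
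The plug-in rule is $\hat f=\hT_K$, so that $\excess(\hat f)=\E\rho_K/L$.
This vanishes for $K=L$, and we assume $K<L$.

\begin{assumption}[Top-$K$ margin]
\label{ass:topk}
There are $C,\alpha>0$ such that $\Prob_X\{0<\Delta_K\le\delta\}\le C\delta^\alpha$ for every $\delta>0$.
\end{assumption}

\begin{theorem}
\label{thm:sparse}
Let Assumptions~\ref{ass:exp} and~\ref{ass:topk} hold.
\begin{enumerate}
\item[(a)] The plug-in rule satisfies
\[
\excess(\hat f)\le\tilde C\Big(N^{-\gamma(1+\alpha)/2}+\Prob_X\{\Delta_K=0\}\,N^{-\gamma/2}\Big).
\]
\item[(b)] If Assumption~\ref{ass:topk} also holds with $\Delta_K$ replaced by each difference $\eta^{\sigma_i}-\eta^{\sigma_j}$, $i\le K<j$, then, whether or not ties occur,
\begin{equation}
\label{eq:original}
\excess(\hat f)\le\tilde C K\frac{L-K}{L}N^{-\gamma(1+\alpha)/2}.
\end{equation}
\end{enumerate}
\end{theorem}

Eq.~\eqref{eq:original} is the bound of \citet[Theorem~3.4]{Chzhen19}.
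When $\Prob_X\{\Delta_K=0\}=0$, it follows from (a), since $K(L-K)/L\ge1/2$.
In that case (a) removes the dependence on $K$ and $L$, a possibility raised in that paper.
The theorem comes from the following deterministic inequality.

\begin{lemma}[Matching]
\label{lem:matching}
Let $1\le k<L$. Put $w_l=\eta^l$ for $l\in T_k$ and $w_l=1$ for $l\notin T_k$. Then
\[
\rho_k\le\sum_{l=1}^L(w_l\wedge e_l)\,\ind{e_l\ge\Delta_k}.
\]
\end{lemma}
The original proof already notes that there are as many missed labels as wrongly included ones, and then sums over all pairs.
We keep only a matching, so that each label is counted once.

\begin{remark}[Ties]
\label{rem:ties}
\upshape
In \citep{Chzhen19}, Eq.~\eqref{eq:original} is asserted under Assumptions~\ref{ass:exp} and~\ref{ass:topk} alone.
The proof there derives the hypothesis of (b) from the implication
$0<\eta^{\sigma_i}-\eta^{\sigma_j}\le\delta\Rightarrow0<\Delta_K\le\delta$.
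This is valid if $\Delta_K>0$ or $L=2$, but not in general, and the assertion itself is false.

Take $L=3$, $K=1$, $X$ uniform on $[0,1]$, $s>0$, and
\[
\eta(x)=\tfrac12\,(1,\,1,\,1-x^s),\qquad \heta(x)=\tfrac12\,(1,\,1,\,1-x^s+\eps).
\]
No error exceeds $\eps$, so Assumption~\ref{ass:exp} holds with $C_1=3$ and $C_2=1$.
Since $\Delta_1\equiv0$, Assumption~\ref{ass:topk} holds for every $\alpha$.
The plug-in rule selects the third label when $x^s<\eps$, which gives
\[
\excess(\hat f)=\frac13\int_0^{\eps^{1/s}}\frac{x^s}{2}\,dx=\frac{\eps^{1+1/s}}{6(s+1)}.
\]
For $s>1/\alpha$ this contradicts Eq.~\eqref{eq:original} as $N\to\infty$.
Taking $s$ large shows that the exponent of the second term in (a) cannot be improved.
\end{remark}

\section{Control over false positives}
\label{sec:fp}
Fix $\beta\in[L]$ and consider the classifiers that make at most $\beta$ false positives in conditional expectation, that is,
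\begin{equation}
\label{eq:constraint}
\sum_{l\in f(X)}(1-\eta^l(X))\le\beta\quad\text{almost surely.}
\end{equation}
The number of predicted labels now varies with $x$. With $\max\emptyset=0$, let
\begin{align*}
K(x)&=\max\Big\{m\in[L]:\sum_{l\in T_m}(1-\eta^l)\le\beta\Big\},\\
\hK(x)&=\max\Big\{m\in[L]:\sum_{l\in\hT_m}(1-\heta^l)\le\beta\Big\}.
\end{align*}
If a set $B$ satisfies the constraint at $x$, then so does $T_{|B|}$.
Hence $|B|\le K$ and $\eta(B)\le\eta(T_K)$, so $f_\star=T_K$ is an oracle.
The plug-in rule is $\hat f=\hT_{\hK}$.
It need not satisfy Eq.~\eqref{eq:constraint}, and, as in \citep{Chzhen19}, we bound its signed excess risk.

For $l\in[k]$, denote the last $l$ labels of $T_k$ and their normalized distance to the constraint by
\[
B_{k,l}=\{\sigma_{k-l+1},\dots,\sigma_k\},\qquad
G_{k,l}=\frac1l\,\Big|\beta-\sum_{j\in B_{k,l}}(1-\eta^j)\Big|.
\]
The next three conditions are Assumptions~4.6--4.8 of \citet{Chzhen19}.

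\begin{assumption}[Local margin]
\label{ass:local}
There are $C_0,\alpha_1>0$ such that $\Prob_X\{\Delta_k\le\delta,\,K=k\}\le C_0\delta^{\alpha_1}$ for every $k<L$ and $\delta>0$.
\end{assumption}

\begin{assumption}[Sparsity]
\label{ass:sparsity}
There is an integer $S$ with $1\le S<L$ such that $\eta([L])\le S$ almost surely.
\end{assumption}

\begin{assumption}[Global margin]
\label{ass:global}
There are $C_3,\alpha_2>0$ and a function $h\ge0$ with $h(0)=1$ such that
\[
\Prob_X\{G_{k,l}\le\delta,\,K=k\}\le\beta^{\alpha_2}\delta^{\alpha_2}h(k-l)
\]
for every $k\ge\beta$, $l\in[k]$ and $\delta>0$, and $\sum_{k=\beta}^L\sum_{l=1}^Lh(|k-l|)\le C_3(L-\beta)$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~4.9]{Chzhen19}}]
\label{thm:fp}
Under Assumptions~\ref{ass:exp} and~\ref{ass:local}--\ref{ass:global},
\[
\excess(\hat f)\le\tilde C(\beta^{\alpha_2}+S)\frac{L-\beta}{L}N^{-\gamma(\alpha_1\wedge\alpha_2)/2}.
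\]
\end{theorem}

The plug-in rule can lose by ranking the labels wrongly or by outputting too few of them.
Lemma~\ref{lem:matching} handles the first loss and the next lemma handles the second.

\begin{lemma}[Early stopping]
\label{lem:stopping}
If $K=k$ and $\hK<l\le k$, then $e_{B_{k,l}}\ge G_{k,l}$.
\end{lemma}
The original proof has a similar inequality, with the largest error in place of an average, on an event that guarantees $\hT_k=T_k$.
Lemma~\ref{lem:stopping} holds whatever the estimated ranking is.

\section{Discussions and conclusions}
\label{sec:discussion}
Avoiding the largest error also matters for the constant in Theorem~\ref{thm:fp}.
The second technical lemma of \citet{Chzhen19} gives $\max_l|\heta^l-\eta^l|$ the same tail bound as a single coordinate.
This does not follow from Assumption~\ref{ass:exp}: if the large errors of different labels occur on disjoint events, their probabilities add up.
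Repairing that step by a union bound makes the constant depend on $L$.
The present proof shows that the stated bound nevertheless holds with a constant free of $L$.

The proofs yield two further facts.
First, Assumption~\ref{ass:exp} enters only through the moment of order $2a+1$ of each error, where $a$ is the relevant margin exponent, so exponential tails are not needed.
Second, in the proof of Theorem~\ref{thm:fp} one may bound $w_l\wedge e_l$ by $e_l$ instead of $w_l$.
Each of the at most $S+1$ values of $K$ then contributes at most $\tilde CL\eps^{1+\alpha_1}$ to $\E\rho_K$, and therefore
\[
\excess(\hat f)\le\tilde C(\beta^{\alpha_2}+S)\,N^{-\gamma((1+\alpha_1)\wedge\alpha_2)/2}.
\]
This rate is faster in $N$ whenever $\alpha_1<\alpha_2$.
We do not address its optimality, nor the question, raised by \citet{Chzhen19}, of a top-$K$ bound proportional to $K/L$.

\appendix
\section*{Technical lemma}
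The only probabilistic input is the following lemma, a moment version of the tail integration used by \citet{Cabannes21}.
Part (i) averages over the sample at a fixed $x$, so $B$ and $g$ may depend on $x$.
Part (ii) averages over $x$.

\begin{techlemma}
Let Assumption~\ref{ass:exp} hold and let $a>0$.
There is $u_a=c\,\eps$, with $c$ depending only on $a,C_1,C_2$, for which the function $\psi_a(g)=1\wedge(u_a/g)^{2a}$, $\psi_a(0)=1$, has the following properties.
\begin{enumerate}
\item[(i)] For almost every $x$, every nonempty $B\subset[L]$ and every $g\ge0$,
\[
\Prob_N\{e_B\ge g\}\le\psi_a(g),\qquad \E_N\big[e_B\ind{e_B\ge g}\big]\le u_a\psi_a(g).
\]
\item[(ii)] Let $U\subset\R^D$ and $G:\R^D\to[0,\infty)$ be measurable.
If $\Prob_X\{G\le\delta,\,X\in U\}\le A\delta^a$ for all $\delta>0$, then
$\E_X[\psi_a(G)\ind{X\in U}]\le2Au_a^a$.
\end{enumerate}
\end{techlemma}

\begin{proof}
Put $p=2a+1$. By Assumption~\ref{ass:exp},
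\[
\E_N e_l^p\le\int_0^\infty pt^{p-1}C_1\exp\Big(-\frac{C_2t^2}{4\eps^2}\Big)dt=:u_a^p,
\]
and rescaling $t$ shows that $u_a=c\,\eps$.
Jensen's inequality gives $\E_Ne_B^s\le u_a^s$ for $0<s\le p$.
Part (i) follows because $\ind{e_B\ge g}$ is at most $1$ and, for $g>0$, at most $(e_B/g)^{2a}$.
The expectation in (ii) equals
\[
\int_0^1\Prob_X\{G\le u_at^{-1/(2a)},\,X\in U\}\,dt\le Au_a^a\int_0^1t^{-1/2}\,dt=2Au_a^a.\qedhere
\]
\end{proof}

\section*{Proof of Theorem~\ref{thm:sparse}}

\begin{proof}[Proof of Lemma~\ref{lem:matching}]
The sets $T_k\setminus\hT_k$ and $\hT_k\setminus T_k$ have the same size.
Match each $i$ in the first with a distinct $j$ in the second, so that $\rho_k$ is the sum of $\eta^i-\eta^j$ over the matched pairs.
For such a pair $\heta^j\ge\heta^i$, whence
\begin{equation}
\label{eq:pair}
\Delta_k\le\eta^i-\eta^j\le\tfrac12(e_i+e_j).
\end{equation}
Also $\eta^i-\eta^j\le\eta^i=w_i\wedge w_j$.
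If $l\in\{i,j\}$ is the label with the larger error, it follows that
$\eta^i-\eta^j\le(w_l\wedge e_l)\ind{e_l\ge\Delta_k}$.
The pairs are disjoint, so summing proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
(a) Lemma~\ref{lem:matching} and Lemma~A(i) give $\E_N\rho_K\le Lu_\alpha\psi_\alpha(\Delta_K)$.
By Lemma~A(ii) with $U=\{\Delta_K>0\}$,
\[
\excess(\hat f)\le u_\alpha\,\E_X\psi_\alpha(\Delta_K)\le2Cu_\alpha^{1+\alpha}+u_\alpha\Prob_X\{\Delta_K=0\}.
\]

(b) For $i\le K<j$ put $B=\{\sigma_i,\sigma_j\}$ and $G=\eta^{\sigma_i}-\eta^{\sigma_j}$.
By Eq.~\eqref{eq:pair}, this pair contributes at most $e_B\ind{e_B\ge G>0}$ to $\rho_K$.
By Lemma~A with $U=\{G>0\}$, the contribution has expectation at most $2Cu_\alpha^{1+\alpha}$.
Sum over the $K(L-K)$ pairs and divide by $L$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:fp}}

\begin{proof}[Proof of Lemma~\ref{lem:stopping}]
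Write $B=B_{k,l}$. Then
\[
\sum_{j\in B}(1-\eta^j)\le\beta<\sum_{j\in\hT_l}(1-\heta^j)\le\sum_{j\in B}(1-\heta^j),
\]
because, in this order, $B\subset T_K$, $l>\hK$ and $|B|=l$.
Hence $lG_{k,l}\le\sum_{j\in B}(\eta^j-\heta^j)\le le_B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fp}]
The sets $\hT_m$ are nested and $0\le\eta^l\le1$, so $\eta(\hT_K)-\eta(\hT_{\hK})\le(K-\hK)_+$.
By Eq.~\eqref{eq:risk},
\[
L\,\excess(\hat f)=\E\big[\eta(T_K)-\eta(\hT_{\hK})\big]\le\E\rho_K+\E(K-\hK)_+.
\]
Any $\beta$ labels satisfy the constraint. Together with Assumption~\ref{ass:sparsity}, this gives, almost surely,
\begin{equation}
\label{eq:range}
\beta\le K=\sum_{l\in T_K}(1-\eta^l)+\eta(T_K)\le\beta+S.
\end{equation}

\emph{First term.}
We have $\rho_L=0$, and by Eq.~\eqref{eq:range} the variable $K$ takes at most $M=(S+1)\wedge(L-\beta)$ values $k<L$.
On $\{K=k\}$ the weights of Lemma~\ref{lem:matching} sum to $\eta(T_k)+L-k\le S+L-\beta$.
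Lemma~A(i) therefore gives $\E_N\rho_k\le(S+L-\beta)\psi_{\alpha_1}(\Delta_k)$ on this set.
By Lemma~A(ii) and Assumption~\ref{ass:local},
\[
\E\rho_K\le M(S+L-\beta)\cdot2C_0u_{\alpha_1}^{\alpha_1}\le6C_0S(L-\beta)\,u_{\alpha_1}^{\alpha_1},
\]
where we used $MS\le S(L-\beta)$ and $M(L-\beta)\le2S(L-\beta)$.

\emph{Second term.}
On $\{K=k\}$, Lemma~\ref{lem:stopping} gives
\[
(K-\hK)_+=\sum_{l=1}^k\ind{\hK<l}\le\sum_{l=1}^k\ind{e_{B_{k,l}}\ge G_{k,l}}.
\]
Neither $B_{k,l}$ nor $G_{k,l}$ depends on the sample.
By both parts of Lemma~A and Assumption~\ref{ass:global},
\[
\E(K-\hK)_+\le\sum_{k=\beta}^L\sum_{l=1}^k2\beta^{\alpha_2}h(k-l)\,u_{\alpha_2}^{\alpha_2}
\le2C_3\beta^{\alpha_2}(L-\beta)\,u_{\alpha_2}^{\alpha_2}.
\]

Adding the two bounds yields
$L\,\excess(\hat f)\le\tilde C(L-\beta)(S\eps^{\alpha_1}+\beta^{\alpha_2}\eps^{\alpha_2})$.
The theorem follows since $\eps=N^{-\gamma/2}\le1$.
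\end{proof}

\end{document}
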